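# A linear trade-off between storage and recall time in the exponential Hopfield model near perfect recall

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exponential Hopfield model with $N$ binary neurons, $P$ random patterns and cost function $-N\sum_\mu e^{NC(m_\mu-1)}$. We ask how many evaluations of this function are needed to recall a pattern from a cue with a fixed fraction $d$ of random errors. Every adaptive, randomized rule is allowed. Each evaluation carries an exponentially small Gaussian error, far below the signal of the pattern. Let $\gamma\propto P$ be the noise-to-signal ratio at the cue. For $\cosh 2C>\sqrt2$, which includes the standard value $C=1$, and $0<d<1/(1+e^{4C})$, we prove that the optimal number of evaluations is of order $\gamma$ when $N\le\gamma\le N^{O(1)}$, and is $\gamma^{1+o(1)}$ when $N\le\gamma\le e^{o(N)}$. For every $C>0$ and $0<d<1/2$, and $P=e^{\alpha N}$ with $\alpha<\ln2$, we also determine the rate $\alpha$ above which recall is exponentially slow or impossible. Below that rate a single parallel update succeeds. The bounds on the recall time rest on a third result: above an explicit rate, no uncued exploration of subexponential length can distinguish the landscape from a Gaussian field, or find any stored pattern.

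## 1 Introduction

The storage capacity of Hebbian networks has grown with the order of their interactions. The pairwise Hopfield model [1] holds a number of patterns $P$ linear in the number of neurons $N$ [2]. With $p$-body couplings this becomes $N^{p-1}$ [3, 4, 5]. Exponential interactions give an exponential capacity, for binary neurons [6, 7] and for real-valued ones [8, 9]. Albanese, Alessandrelli, Barra and Sollich [10] wrote the binary model as a sum of exponentials of quadratic losses and estimated its capacity and basins of attraction by a signal-to-noise argument. Their analysis was extended to several layers in [11].

These estimates of the basins concern a single update. Demircigil et al. [7] proved that one update corrects random errors, for all patterns at once, up to half the Shannon rate. Lucibello and Mézard [9] computed the one-step basin for real-valued neurons and conjectured that further steps do not enlarge it. In the other direction, the sphere-packing bound [12] applies to every retrieval rule, but takes no account of the landscape or of the time spent in it. This leaves open how many patterns the network can recall with the best possible dynamics in a given time.

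The Appendix of [10] suggests that time may help. It finds that the crosstalk on different neurons has a common component, and correlated noise can be measured and subtracted. We determine how much can be gained in this way, or in any other. We count time by the number of evaluations of the cost function, made with the exponentially fine resolution of Sec. 2. Let $Q^*$ be the least number with which some rule recalls a pattern, with probability at least $1/2$, from a cue with $D=\lfloor dN\rfloor$ random errors. Our main result is that, for $\cosh2C>\sqrt2$ and $0<d<1/(1+e^{4C})$,

$$
Q^*\asymp\gamma,\qquad \gamma=(P-1)\left(\frac{1+e^{-4C}}{2}\right)^{N}e^{4CD}, \tag{1.1}
$$

whenever $N\le\gamma\le N^{O(1)}$. Here $\asymp$ means equality up to constant factors. In the wider range $N\le\gamma\le e^{o(N)}$ we obtain $Q^*=\gamma^{1+o(1)}$. Thus the storage parameter of the signal-to-noise approach is also the optimal recall time.

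We first show that, at large load, the Gaussian approximation of [10] holds along every adaptive trajectory of up to $e^{\tau N}$ steps, for some $\tau>0$ (Sec. 2.1). We deduce that no subexponential dynamics improves on the exponential storage rate of one parallel update (Sec. 2.2). This is a binary counterpart of the conjecture of [9], and it covers parallel dynamics and Glauber dynamics at any temperature. We then prove (1.1) (Sec. 2.3). The lower bound comes from a trace inequality that builds on Vybíral's variant of the Schur product theorem [13, 14, 15]. The upper bound comes from an explicit rule that cancels part of the crosstalk before it updates a neuron.

## 2 Exponential Hopfield model: recall by an arbitrary dynamics

Let $\Omega=\{-1,1\}^N$ and let $\xi^1,\dots,\xi^P$ be independent uniform points of $\Omega$. The Mattis magnetizations are $m_\mu(\sigma)=N^{-1}\sum_i\xi_i^\mu\sigma_i$. We write $\Delta$ for the Hamming distance and $\sigma^U$ for $\sigma$ with the sites in $U$ flipped. For fixed $C>0$, the cost function of [10] is

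$$
\mathcal H_N(\sigma)=-N\sum_{\mu=1}^Pe^{NC(m_\mu-1)}=-NS(\sigma),\qquad S(\sigma)=\sum_{\mu=1}^Pv_\sigma(\xi^\mu), \tag{2.1}
$$

where $v_\sigma(\xi)=\theta^{\Delta(\sigma,\xi)}$ and $\theta=e^{-2C}$.

For a uniform $\xi$, the weight $v_x(\xi)$ has mean $\bar v=((1+\theta)/2)^N$, and

$$
P\,\mathbb E[v_xv_{x'}]=s_P^2\,q^{\Delta(x,x')},\qquad s_P^2=P\Big(\frac{1+\theta^2}{2}\Big)^N,\qquad q=\frac{2\theta}{1+\theta^2}=\frac1{\cosh2C}. \tag{2.2}
$$

For $A\subset\Omega$ put $v_A=(v_x)_{x\in A}$ and $G_A=(q^{\Delta(x,x')})_{x,x'\in A}$. The matrix $G_A$ is positive definite. We shall use the rates

$$
J(t)=\ln2+t\ln t+(1-t)\ln(1-t),\qquad \ell(t)=\ln\frac2{1+\theta^2}-4Ct .
$$

The line $\ell$ is tangent to the strictly convex function $J$ at $d_0=1/(1+e^{4C})$, and we set $\alpha_0=J(d_0)=\ell(d_0)$. For $C=1$, $d_0\approx0.018$ and $\alpha_0\approx0.603$. By definition,

$$
\theta^{2tN}/s_P^2=e^{N\ell(t)}/P. \tag{2.3}
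$$

A Hamming sphere of radius $tN$ has uniform measure between $e^{-NJ(t)}/(N+1)$ and $e^{-NJ(t)}$. For $t\le1/2$ the upper bound also holds for the ball. Throughout, $K$ and $c$ are positive constants that depend only on the fixed parameters and may change from line to line.

**The cue.** Fix $d\in(0,1/2)$ and put $r=1-2d$. The cue $\tilde\xi$ is obtained from $\xi^1$ by flipping a uniformly chosen set of $D=\lfloor dN\rfloor$ sites. The parameter in (1.1) is the noise-to-signal ratio $\gamma=s_{P-1}^2/\theta^{2D}$.

Let $e_i\in\{0,1\}$ indicate an error at site $i$. Given the cue, the $e_i$ are distributed as independent Bernoulli$(d)$ variables conditioned on having sum $D$, an event of probability of order $N^{-1/2}$. With $u_0=\theta$ and $u_1=1/\theta$,

$$
v_x(\xi^1)=\theta^D\prod_{i:\,x_i\ne\tilde\xi_i}u_{e_i}. \tag{2.4}
$$

Both values satisfy $u=q(1+u^2)/2$. Hence, for an unconditioned Bernoulli$(d)$ variable $e$,

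$$
\mathbb Eu_e^2=1-2w,\qquad \mathbb Eu_e=q(1-w),\qquad w=\tfrac12(d_0-d)(\theta^{-2}-\theta^2). \tag{2.5}
$$

If $d<d_0$, then $0<w<1/2$.

**The dynamics.** A *reading* at $\sigma$ returns $S(\sigma)+\eta g_\sigma$, where the $g_\sigma$ are independent standard Gaussians, independent of everything else, and

$$
\eta=e^{-bN},\qquad 2Cd<b<C,
$$

with $b$ fixed. The error is thus exponentially smaller than the signal $\theta^D$. By taking $b$ close to $C$, it can be made smaller than the contribution of a pattern with any fixed positive magnetization.

A *dynamics with $Q$ readings* is any rule, possibly randomized, that knows the parameters and the cue, reads at most $Q$ configurations, and outputs $\hat\sigma\in\Omega$. Each configuration may depend on all earlier readings. No locality, monotonicity or limit on computation is imposed, but the patterns are accessible only through the readings. A dynamics is *uncued* if it does not see $\tilde\xi$. The *recall time* $Q^*$ is the least $Q$ for which some dynamics achieves $\mathbb P(\hat\sigma=\xi^1)\ge1/2$.

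**Remark 1.** Some limit on the resolution is necessary. For $C=1$ the number $\theta$ is transcendental, so the exact real number $S(\sigma)$ encodes the number of patterns at each distance from $\sigma$. Exact *comparisons* of energies, as used by the standard update rules, can nevertheless be allowed (Remark 2).

### 2.1 Patterns as Gaussian noise

Let $Z$ be the centered Gaussian field on $\Omega$ with covariance $q^{\Delta(x,x')}$. In the *Gaussian landscape*, a reading at $x$ returns $P\bar v+s_PZ(x)$.

**Theorem 1.** *Let $C>0$, $2Cd_0<b<C$ and $\alpha_0<\alpha<\ln2$. Let $\rho\in(0,1/2)$ satisfy $J(\rho)>\alpha$. There is $\tau>0$ such that the following holds for all large $N$, all $P$ with $|N^{-1}\ln P-\alpha|\le\tau$, and every uncued dynamics with $Q\le e^{\tau N}$ readings.*

*(a) The laws of its run (configurations, readings and output) in the true and in the Gaussian landscape are within $1/N$ in total variation.*

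*(b) With probability at least $1-1/N$, every configuration it reads is at distance more than $\rho N$ from every pattern.*

The nearest pattern to a random configuration is at distance $\rho_*N+o(N)$, where $J(\rho_*)=\alpha$ and $\rho_*<1/2$. Part (b) says that a subexponential search cannot improve on this to leading order.

The proof uses a local limit theorem for a fixed set of configurations, proved in the Appendix. Let $A$ be a list of $Q$ distinct configurations, and let $Y_A$ be the vector of normalized readings $(S(x)+\eta g_x-P\bar v)/s_P$, $x\in A$. Let $\mathcal E_A$ be the event that all patterns are at distance more than $\rho N$ from $A$. Define $f_A$ by $\mathbb P(Y_A\in dy,\ \mathcal E_A)=f_A(y)\,dy$. Write $\phi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$.

**Proposition 1.** *Suppose that $0<\rho<d_0$, $2Cd_0<b<C$, $N^{-1}\ln P\to\alpha\in(\ell(\rho),J(\rho))$ and $Q=e^{o(N)}$. Then, uniformly in $A$ and in $\|y\|_\infty\le N$,*

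$$
f_A(y)=\big(1+O(e^{-cN})\big)\,\phi_{G_A}(y).
$$

*Proof of Theorem 1.* Since $\alpha>\alpha_0$, we have $\rho_*<d_0$ and $\ell(\rho_*)<\alpha$. Increasing $\rho$ strengthens the claim, so we may take $\rho$ just below $\rho_*$, with $\ell(\rho)<\alpha<J(\rho)$.

If no $\tau$ worked, there would be counterexamples along a subsequence with $N^{-1}\ln P\to\alpha$ and $Q=e^{o(N)}$. It therefore suffices to prove (a) and (b) with error $O(e^{-cN})$ under these assumptions.

Condition on the random choices of the dynamics. We may assume that it reads exactly $Q$ distinct configurations. A sequence $y\in\mathbb R^Q$ of normalized readings determines the list $A(y)$ that is read, and the run reads the list $A$ precisely when $A(Y_A)=A$. Summing over lists, the readings have density $f_{A(y)}(y)$ on the event in (b). In the Gaussian landscape they have density $\phi_{G_{A(y)}}(y)$.

The latter density gives mass $1-O(2^Ne^{-N^2/2})$ to the set $\|y\|_\infty\le N$. On that set the two densities agree up to a factor $1+O(e^{-cN})$, by Proposition 1. Both claims follow. ∎

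Lemma 2 of the Appendix shows that $\lambda_{\min}(G_A)\ge e^{-o(N)}$ when $|A|=e^{o(N)}$. By the same subsequence argument, for every $\varepsilon>0$ there is $\tau>0$ such that, for large $N$,

$$
\lambda_{\min}(G_A)\ge e^{-\varepsilon N}\qquad\text{whenever }|A|\le e^{\tau N}. \tag{2.6}
$$

### 2.2 Patterns as attractors of an arbitrary dynamics

Theorem 1 turns the signal-to-noise ratio into a bound on every dynamics. Define

$$
\Gamma_Q=\max_{|A|\le Q}\ \theta^{-2D}\,\mathbb E\big[v_A(\xi^1)^{\mathsf T}G_A^{-1}v_A(\xi^1)\,\big|\,\tilde\xi\,\big].
$$

By symmetry this does not depend on the cue. It is the largest average gain in signal-to-noise ratio that $Q$ readings can provide.

**Proposition 2.** *Let $0<d<d_0$ and $\alpha_0<\alpha<\ln2$. There is $\tau>0$ such that, if $|N^{-1}\ln P-\alpha|\le\tau$ and $Q\le e^{\tau N}$, then for every fixed $\delta>0$, uniformly over dynamics with $Q$ readings,*

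$$
\mathbb P\big(m_1(\hat\sigma)\ge r+\delta\big)\le\tfrac12\sqrt{\Gamma_Q/\gamma}+o(1). \tag{2.7}
$$

*Proof.* Coarser readings can be simulated by adding noise to finer ones, so we may assume $b>2Cd_0$. Write $s=s_{P-1}$ and condition on $(\xi^1,\tilde\xi)$. The function $x\mapsto v_x(\xi^1)$ is then fixed, and the dynamics is an uncued dynamics for the other $P-1$ patterns. By Theorem 1, at a cost $1/N$ we may replace the readings by

$$
(P-1)\bar v+sZ(x)+v_x(\xi^1).
$$

Let $\mathbb P_1$ be the law of the resulting run, and $\mathbb P_0$ its law when the last term is omitted. Again we may assume that the configurations $x_1,\dots,x_Q$ read are distinct.

Given the past, the $j$-th reading is Gaussian under both laws, with the same variance. Let $G_A=LL^{\mathsf T}$ be the Cholesky factorization for $A=(x_1,\dots,x_Q)$. The difference of the two conditional means, divided by the conditional standard deviation, is the $j$-th entry of $L^{-1}v_A(\xi^1)/s$. This entry depends only on $\xi^1$ and $x_1,\dots,x_j$. The chain rule for relative entropy gives

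$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)=\frac1{2s^2}\,\mathbb E_0\big[v_A(\xi^1)^{\mathsf T}G_A^{-1}v_A(\xi^1)\big].
$$

The law $\mathbb P_0$ depends on the cue but not on $\xi^1$. Averaging over $\xi^1$ given the cue, the relative entropy is therefore at most $\Gamma_Q/(2\gamma)$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac12\sqrt{\Gamma_Q/\gamma}$.

Under $\mathbb P_0$, the output is independent of $\xi^1$ given the cue. Given $\tilde\xi$ and $\hat\sigma$, the variable $m_1(\hat\sigma)$ then has mean at most $1-2D/N$ and variance $O(1/N)$. It reaches $r+\delta$ with probability $o(1)$. ∎

**Remark 2.** After decreasing $\tau$, the bound (2.7) remains true if the dynamics also receives exact answers to the questions "is $S(x)-S(x')>t$?". Here $x,x'$ are distinct configurations that it has read, and $t$ belongs to a list of at most $Q$ thresholds drawn in advance, independently of the patterns.

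To see this, take $b>2Cd_0$ as above and answer the questions from the readings instead. Since $\max_x|g_x|\le N$ with high probability, the two runs coincide unless, in the second one, a difference of two readings falls within $2N\eta$ of a threshold. Under $\mathbb P_1$, each new reading has conditional standard deviation at least $se^{-\varepsilon N/2}$, by (2.6). Also $s\ge\theta^{d_0N}$, by (2.3). The probability of such a near tie is thus at most

$$
KQ^3Ne^{\varepsilon N/2}e^{-(b-2Cd_0)N}+1/N,
$$

which vanishes for small $\varepsilon$ and $\tau$.

Our lower bounds therefore apply to the exact zero-temperature dynamics, sequential or parallel, with $N+1$ readings per parallel step. They also apply to Glauber and Metropolis dynamics for $\mathcal H_N$ with any prescribed temperature schedule, since each of their steps compares an energy difference with an independent random threshold.

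We can now determine the exponential storage rate. Set

$$
\alpha_c(d)=\begin{cases}\ell(d),&0<d\le d_0,\\ J(d),&d_0\le d<1/2.\end{cases}
$$

**Theorem 2.** *Let $C>0$, $0<d<1/2$, $2Cd<b<C$ and $N^{-1}\ln P\to\alpha\in(0,\ln2)$.*

*(a) If $\alpha<\alpha_c(d)$, one parallel update returns $\xi^1$ with probability tending to one.*

*(b) If $\alpha>\alpha_c(d)$, there is $\tau>0$ such that every dynamics with at most $e^{\tau N}$ readings returns $\xi^1$ with probability tending to zero.*

*Proof.* (a) A parallel update of $\sigma$ flips each site $i$ for which the reading at $\sigma^{\{i\}}$ exceeds that at $\sigma$. A pattern $\xi$ contributes $(1-\theta)\theta^{\Delta_i}\sigma_i\xi_i$ to $S(\sigma)-S(\sigma^{\{i\}})$, where $\Delta_i$ is its distance from $\sigma$ outside site $i$. Suppose that $\sigma$ depends only on $(\xi^1,\tilde\xi)$. The contributions of the other patterns are then independent and centered, so Chebyshev's inequality gives

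$$
\mathbb P\big(\text{the update does not return }\xi^1\,\big|\,\xi^1,\tilde\xi\big)\le KN\,\frac{s_{P-1}^2+\eta^2}{v_\sigma(\xi^1)^2}. \tag{2.8}
$$

For $\sigma=\tilde\xi$ and $d\le d_0$, this vanishes by (2.3).

For $d>d_0$, choose $t\in(d,1/2)$ with $J(t)>\alpha$. With high probability every other pattern is at distance at least $tN+1$ from the cue, so we may keep only contributions with $\Delta_i\ge tN$. These are still centered. The function $-J(t)+2t\ln\theta$ decreases for $t\ge d_0$, so their total variance is at most $KNPe^{-NJ(t)}\theta^{2tN}$. With this in place of $s_{P-1}^2$, the bound (2.8) again vanishes.

(b) First let $d<d_0$. By (2.4) and (2.5), and removing the conditioning on the number of errors,

$$
\mathbb E\big[v_x(\xi^1)^2\,\big|\,\tilde\xi\,\big]\le K\sqrt N\,\theta^{2D}\qquad\text{for every }x.
$$

Hence (2.6) gives $\Gamma_Q\le K\sqrt N\,Qe^{\varepsilon N}$. Since $\gamma=e^{N(\alpha-\ell(d))+o(N)}$ and $\alpha>\ell(d)>\alpha_0$, Proposition 2 proves the claim for small $\varepsilon$ and $\tau$.

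For $d\ge d_0$ we use sphere packing, as in [12]. Since $\alpha<\ln2$, there is a constant $j$ with $P^j2^{-N(j-1)}\to0$. So with high probability no configuration occurs $j$ times among the patterns. By symmetry we may choose the index of the target uniformly. Given the patterns, the $g_x$ and the random choices of the dynamics, there are $P\binom ND$ equally likely pairs (index, cue). Each of the $2^N$ cues leads to one output, so at most $j2^N$ pairs succeed. The ratio vanishes because $\alpha>J(d)$. ∎

Part (a) is a standard signal-to-noise estimate. The new content is part (b) for $d<d_0$. In the window $\ell(d)<\alpha<J(d)$, the pattern $\xi^1$ is with high probability the closest one to the cue, yet every dynamics needs exponential time to reach it.

**Remark 3.** The rate estimated in [10] for $C=1$ is $\ell(0)+2\ln(1-d+d\theta)$. It differs from $\alpha_c(d)$. At $d=0.1$ it equals $0.494$, above the sphere-packing value $0.368$, and it vanishes at $d\approx0.331$, where $\alpha_c(d)>0$. That estimate averages the signal over a fluctuating number of errors; the difference between averaged and typical signals is discussed in [11]. Moreover, for $\alpha<\alpha_0$ the variance of the crosstalk is dominated by patterns that are typically absent.

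### 2.3 The recall time near perfect recall

We now resolve the transition at $\alpha_c(d)$ for $d<d_0$.

**Theorem 3.** *Let $\cosh2C>\sqrt2$, $0<d<d_0$ and $2Cd<b<C$.*

*(a) There are $\tau,K>0$ such that, if $1\le\gamma\le e^{\tau N}$, every dynamics with $Q$ readings satisfies, for each fixed $\delta>0$,*

$$
\mathbb P\big(m_1(\hat\sigma)\ge r+\delta\big)\le K\sqrt{Q/\gamma}+o(1).
$$

*(b) For each $a\ge1$ there is $K_a$ with the following property. If $N\le\gamma\le N^a$ and $L\ge1$ is fixed, some dynamics with at most $K_aL\gamma$ readings returns $\xi^1$ with probability at least $1-K_a/L-o(1)$.*

*(c) For each $\varepsilon\in(0,1]$ there is $\tau_\varepsilon>0$ such that, if $N\le\gamma\le e^{\tau_\varepsilon N}$, some dynamics with at most $\gamma^{1+\varepsilon}$ readings returns $\xi^1$ with probability $1-o(1)$.*

*In particular, $Q^*\asymp\gamma$ for $N\le\gamma\le N^a$, and $Q^*=\gamma^{1+o(1)}$ for $N\le\gamma\le e^{o(N)}$.*

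By (a), a dynamics with $o(\gamma)$ readings cannot even improve on the magnetization of the cue. The proof needs a bound on $\Gamma_Q$ that loses only a constant factor.

**Lemma 1.** *If $q^2<1/2$ and $0<d<d_0$, then $\Gamma_Q\le KQ$ for all $Q$.*

The idea, taken from [13, 14, 15], is to write $G_A$ as an entrywise product of two Gram matrices and to use that each has rank at most $|A|$. Here the factorization must be tuned to the random signal, which is controlled only on average.

*Proof.* **One site.** Let $w$ be as in (2.5) and put $\bar u=q(1-w)$. Choose $\varphi,\psi\in(0,\pi/2)$ with

$$
\cos^2\varphi=q^2(1+w),\qquad \cos^2\psi=\frac1{1+w},
$$

so that $\cos\varphi\cos\psi=q$. Define unit vectors in $\mathbb R^2$ by

$$
X_0=X_0'=(1,0),\qquad X_1=(\cos\varphi,\sin\varphi),\qquad X_1'=(\cos\psi,\sin\psi).
$$

For $e\in\{0,1\}$ set

$$
R_e=\begin{pmatrix}1&f_e\\0&f_e'\end{pmatrix},\qquad
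f_e=\frac{(u_e-\bar u)\cos\psi}{\sin\varphi},\qquad
f_e'=\frac{(u_e-\bar u)\sin\psi}{\sin\varphi}+\frac{\bar u-q}{\sin\varphi\,\sin\psi}.
$$

Direct substitution gives

$$
\langle X_0',R_eX_0\rangle=1,\qquad \langle X_1',R_eX_1\rangle=u_e. \tag{2.9}
$$

Let $e$ be Bernoulli$(d)$. Then $\mathbb Ef_e=0$, and by (2.5),

$$
\sin^2\varphi\ \mathbb E\big(f_e^2+f_e'^2\big)=\big[1-2w-q^2(1-w)^2\big]+q^2w(1+w)=\sin^2\varphi-2w(1-2q^2).
$$

Therefore $\mathbb E\,R_e^{\mathsf T}R_e=\mathrm{diag}(1,1-\kappa)$, where $\kappa=2w(1-2q^2)/\sin^2\varphi>0$. The matrices $\Lambda_e=R_e^{\mathsf T}R_e+\mathrm{diag}(0,\kappa)$ are positive definite and satisfy

$$
(1-d)\Lambda_0+d\Lambda_1=I. \tag{2.10}
$$

**All sites.** For $x\in\Omega$, let $X_x$ be the tensor product whose $i$-th factor is $X_0$ if $x_i=\tilde\xi_i$ and $X_1$ otherwise. Define $X_x'$ in the same way, and put $R=\bigotimes_iR_{e_i}$. Let $\Pi$ be the orthogonal projection onto the span of $\{X_x:x\in A\}$. Given the cue it is deterministic, and its rank is at most $|A|$.

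For $k\in\mathbb R^A$ let $T=\sum_{x\in A}k_xX_x'X_x^{\mathsf T}$. Then $T\Pi=T$, and the squared Frobenius norm of $T$ is $k^{\mathsf T}G_Ak$. By (2.4) and (2.9),

$$
\theta^{-D}\,k\cdot v_A(\xi^1)=\langle T,R\rangle_F=\langle T,R\Pi\rangle_F .
$$

Applying the Cauchy–Schwarz inequality and maximizing over $k$, we get

$$
\theta^{-2D}\,v_A(\xi^1)^{\mathsf T}G_A^{-1}v_A(\xi^1)\le\mathrm{tr}\big(\Pi R^{\mathsf T}R\big)\le\mathrm{tr}\Big(\Pi\bigotimes_i\Lambda_{e_i}\Big). \tag{2.11}
$$

**Averaging.** By (2.10), $\Lambda_0$ and $\Lambda_1$ commute, and the eigenvalues $p_1,p_2$ of $d\Lambda_1$ lie in $(0,1)$. Average $\bigotimes_i\Lambda_{e_i}$ over the error vectors of weight $D$. The result is diagonal in the product eigenbasis. Its eigenvalue with index $j\in\{1,2\}^N$ is

$$
\binom ND^{-1}\sum_{|e|=D}\prod_i\Big(\frac{p_{j_i}}d\Big)^{e_i}\Big(\frac{1-p_{j_i}}{1-d}\Big)^{1-e_i}
=\frac{\mathbb P\big(\sum_i\mathrm{Ber}(p_{j_i})=D\big)}{\mathbb P\big(\mathrm{Bin}(N,d)=D\big)},
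$$

where the Bernoulli variables are independent. At least $N/2$ of them have the same parameter, so the numerator is $O(N^{-1/2})$. The denominator is at least $cN^{-1/2}$. The averaged operator thus has norm at most $K$, and the expectation of (2.11) is at most $K|A|$. ∎

*Proof of Theorem 3(a).* We may assume $Q\le\gamma$, since otherwise the bound is trivial for $K\ge1$. We have $N^{-1}\ln P=\ell(d)+N^{-1}\ln\gamma+O(1/N)$, and $\alpha_0<\ell(d)<\ln2$. Apply Proposition 2 with $\alpha=\ell(d)$, and then Lemma 1. ∎

For the upper bounds we construct an update that uses many readings to reduce the crosstalk. It is needed only for the first few neurons, because each corrected error multiplies the signal by $1/\theta$.

**The filtered update.** Fix a state $\sigma$, a site $i$, and $h$ disjoint blocks $B_1,\dots,B_h$ of $n$ sites each, none containing $i$. With $\mathrm i=\sqrt{-1}$, define

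$$
F(\xi)=\prod_{l=1}^h\Big(\mathrm i+\frac1{\sqrt n}\sum_{j\in B_l}\big(\theta^{\sigma_j\xi_j}-q\big)\Big),\qquad
W_\pm=\sum_{\mu=1}^Pv_\sigma(\xi^\mu)\,F(\xi^\mu)\,\mathbf 1\{\xi_i^\mu=\pm1\}.
$$

The imaginary unit ensures that every factor of $F$ has modulus at least one. The indicator is an affine function of $\theta^{\sigma_i\xi_i}$, and

$$
v_\sigma(\xi)\prod_{j\in U}\theta^{\sigma_j\xi_j}=v_{\sigma^U}(\xi).
$$

Hence $W_+$ and $W_-$ are linear combinations of the values of $S$ at the same $2(n+1)^h$ configurations. The moduli of the coefficients sum to at most $K(3\sqrt n)^h$.

The update computes $W_\pm$ from the readings and subtracts the mean contribution of $P-1$ uniform patterns, which is a known number. It then sets $\sigma_i$ to the sign whose result has the larger modulus.

Suppose that $\sigma$ depends only on $(\xi^1,\tilde\xi)$, and write $s=s_{P-1}$. The target contributes $v_\sigma(\xi^1)F(\xi^1)$ to the correct sign and zero to the other. Under the probability measure proportional to $v_\sigma(\xi)^2$, the variables $\theta^{\sigma_j\xi_j}$ are independent, with mean $q$ and second moment $1$. The crosstalk in $W_\pm$ therefore has variance at most $s^2(2-q^2)^h$. The reading errors add at most $K\eta^2(9n)^h$. Provided that

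$$
\eta^2(9n)^h\le s^2, \tag{2.12}
$$

Chebyshev's inequality gives

$$
\mathbb P\big(\text{the update does not return }\xi_i^1\,\big|\,\xi^1,\tilde\xi\big)\le\frac{K\,2^hs^2}{v_\sigma(\xi^1)^2\,|F(\xi^1)|^2}. \tag{2.13}
$$

If $\sigma$ differs from $\xi^1$ on a fraction $f$ of a block, the sum over that block in $F(\xi^1)$ equals $n(\theta^{-1}-\theta)(f-d_0)$. Call the block *good* if $f\le(d+d_0)/2$, and *bad* otherwise. A good block contributes a factor at least $c_0n$ to $|F(\xi^1)|^2$, where $c_0=(\theta^{-1}-\theta)^2(d_0-d)^2/4$. A bad block contributes at least $1$.

*Proof of Theorem 3(b) and (c).* Let $M=\lceil3\ln\gamma/(2Cd)\rceil$. Starting from the cue, apply the filtered update to the sites $1,\dots,M$ in turn, with fixed blocks taken from the sites $M+1,\dots,\lfloor N/2\rfloor$. Finish with one ordinary parallel update.

It suffices to bound the errors along the ideal run, in which all earlier updates are correct. Its states depend only on $(\xi^1,\tilde\xi)$, so (2.8) and (2.13) apply. Let $E_i$ be the number of errors of the cue before site $i$. At step $i$ of the ideal run,

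$$
s^2/v_\sigma(\xi^1)^2=\gamma\,\theta^{2E_i}.
$$

The law of $(e_i)_{i\le N/2}$ has density at most

$$
\max_j\ \mathbb P\big(\mathrm{Bin}(\lceil N/2\rceil,d)=j\big)\big/\,\mathbb P\big(\mathrm{Bin}(N,d)=D\big)\le K
$$

with respect to independent Bernoulli$(d)$ variables. At the cost of a constant factor, we may treat these errors as independent when bounding failure probabilities.

In particular, $E_{M+1}\ge dM/2$ with high probability. In that case $\theta^{2E_{M+1}}\le\gamma^{-3}$, and by (2.8) the final parallel update fails with probability at most $KN\gamma^{-2}\le K/N$. It remains to choose the blocks.

For (b), take $h=\lceil2a\rceil$, and at step $i$ use blocks of size $n_i=\lceil(L\gamma/i^2)^{1/h}\rceil$. Since $M=O(\ln N)$, we have $N^{1/(2h)}\le n_i=O(\sqrt N)$ for large $N$. So the blocks fit, (2.12) holds, and with high probability all blocks are good. The number of readings is at most

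$$
N+1+2\sum_{i\le M}(n_i+1)^h\le K_aL\gamma .
$$

By (2.13), the probability that some filtered update fails is at most

$$
o(1)+\frac{K(2/c_0)^h}{L}\sum_{i\ge1}i^2\,(1-d+d\theta^2)^{i-1}\le o(1)+\frac{K_a}L .
$$

For (c), use the same blocks at every step, with a large constant size $n$ and

$$
h=\big\lceil(1+\varepsilon/2)\ln\gamma/\ln n\big\rceil .
$$

Let $\pi_n$ be the probability that a block is bad under independent errors, so that $\pi_n\to0$. Choose $n\ge9$ so large that

$$
c_0n\ge1,\qquad \tfrac12(c_0n)^{1-2\pi_n}\ge n^{1-\varepsilon/5},\qquad \Big(1+\frac\varepsilon2\Big)\frac{\ln(n+1)}{\ln n}\le1+\frac{3\varepsilon}4 .
$$

For small $\tau_\varepsilon$ we have $M+hn\le N/2$. Condition (2.12) also holds, because $(9n)^h\le K\gamma^3$ and $\eta^2/s^2\le e^{-2(b-2Cd)N}$.

Since $h\to\infty$, with high probability at most $2\pi_nh$ blocks are bad. In that case

$$
2^{-h}|F(\xi^1)|^2\ge n^{(1-\varepsilon/5)h}\ge\gamma^{1+\varepsilon/5}.
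$$

By (2.13), some filtered update fails with probability at most $o(1)+KM\gamma^{-\varepsilon/5}=o(1)$. The number of readings is at most $N+1+2M(n+1)\gamma^{1+3\varepsilon/4}$, which is below $\gamma^{1+\varepsilon}$ for large $N$. ∎

**Remark 4.** Parts (b) and (c) hold for every $C>0$, but Lemma 1 does need a restriction on $C$. Fix $d$, take $h$ disjoint blocks of $n=\lfloor1/C\rfloor$ sites, and let $A$ consist of the $2^h$ configurations obtained from the cue by flipping whole blocks. As $N\to\infty$, the quantity maximized in $\Gamma_Q$ tends to $(1+\omega)^h$, where

$$
\omega=\mathbb E\big(u_{e_1}\cdots u_{e_n}-q^n\big)^2\big/\big(1-q^{2n}\big).
$$

As $C\to0$ we have $q^n\to1$ and $\mathbb E\,u_{e_1}\cdots u_{e_n}\to e^{-2r}$. So $\omega>1$ for small $C$, and no bound $\Gamma_Q\le KQ$ can hold.

## 3 Conclusions

For $P=e^{\alpha N}$ with $\alpha<\ln2$, and at the resolution considered here, one parallel update attains the best exponential storage rate available to any subexponential dynamics. For $d\ge d_0$ this rate is the sphere-packing limit. For $d<d_0$ it is strictly smaller, and the obstruction is computational: the cue identifies the pattern, but every accessible part of the landscape looks like a Gaussian field.

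Near that threshold, and for $\cosh2C>\sqrt2$, storage can be exchanged for time at a linear rate. The law is sharp up to constants for $N\le\gamma\le N^{O(1)}$, and up to a factor $\gamma^{o(1)}$ for $N\le\gamma\le e^{o(N)}$. Theorem 3 also shows that the exponent of the recall time leaves zero with slope one as $\alpha$ crosses $\ell(d)$.

We have not determined this exponent at a fixed distance above the threshold. Nor have we found the trade-off for small $C$, where Remark 4 suggests a different law, or treated readings finer than $e^{-CN}$.

## Appendix: A local limit theorem in growing dimension

Fix a sequence $Q=e^{o(N)}$. All estimates below are uniform in the set $A$, the vector $k$ and the radius $t$.

We first show that a signed combination of $Q$ weights cannot cancel by more than a subexponential factor. Related inequalities for sparse functions were proved for noisy population recovery in [16, 17]. We need a version at every distance, and give a direct proof.

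**Lemma 2.** *Let $|A|\le Q$, $k\in\mathbb R^A$ with $\|k\|_\infty=1$, and $t\in[0,1/2]$. There is a set $B\subset\Omega$ of uniform measure at least $e^{-NJ(t)-o(N)}$ such that, for $\xi\in B$,*

$$
\Delta(\xi,A)\ge tN-o(N),\qquad |k\cdot v_A(\xi)|=\theta^{tN}e^{o(N)}.
$$

*Moreover, $\lambda_{\min}(G_A)\ge e^{-o(N)}$.*

*Proof.* Choose $x^*\in A$ with $|k_{x^*}|=1$, and let $l=\lceil\sqrt{N\ln(2Q)}\,\rceil=o(N)$. A point at distance more than $l$ from $x^*$ agrees with $x^*$ on $l$ independent uniform sites with probability at most $e^{-l^2/N}\le1/(2Q)$. So there is a set $T$ of at most $l$ sites such that every such point of $A$ differs from $x^*$ somewhere in $T$. The polynomial

$$
p(x)=\prod_{i\in T}\frac{1+x_ix_i^*}2\ \prod_{j=1}^l\Big(1-\frac{\Delta(x,x^*)}j\Big)
$$

equals $1$ at $x^*$ and vanishes on the rest of $A$. Its multilinear expansion has degree at most $2l$, and the moduli of its coefficients sum to at most $\binom{N+l}l=e^{o(N)}$.

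Fix $\xi\in\Omega$. Each $x_i$ is an affine function of $\theta^{x_i\xi_i}$ with bounded coefficients, and $\prod_{i\in U}\theta^{x_i\xi_i}=v_x(\xi^U)/v_x(\xi)$. Hence there are coefficients $c_U$, independent of $x$, with

$$
p(x)\,v_x(\xi)=\sum_{|U|\le2l}c_U\,v_x(\xi^U),\qquad \sum_U|c_U|\le e^{o(N)}.
$$

Multiply by $k_x$ and sum over $A$. It follows that some $\xi'$ within distance $2l$ of $\xi$ satisfies

$$
|k\cdot v_A(\xi')|\ge e^{-o(N)}\,v_{x^*}(\xi). \tag{A.1}
$$

Now let $\xi$ be uniform on the sphere of radius $n=\lfloor tN\rfloor$ around $x^*$. For each $x$, the distance $\Delta(x,\xi)$ has mean $n+\Delta(x,x^*)(1-2n/N)\ge n$. Up to an additive constant, it is a sum of $n$ signs drawn without replacement. By Hoeffding's inequality [18], such a sum falls more than $l$ below its mean with probability at most $e^{-l^2/(2n)}\le1/(2Q)$. So at least half of the sphere has $\Delta(\xi,A)\ge n-l$.

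Let $B$ be the set of points $\xi'$ associated with this half. They satisfy $\Delta(\xi',A)\ge n-3l$, and hence $|k\cdot v_A(\xi')|\le Q\theta^{n-3l}$. The matching lower bound is (A.1). Each $\xi'$ comes from at most $\sum_{j\le2l}\binom Nj=e^{o(N)}$ points $\xi$, which gives the measure of $B$.

Finally, take $t=d_0$. By (2.2) and (2.3),

$$
k^{\mathsf T}G_Ak=\frac P{s_P^2}\,\mathbb E(k\cdot v_A)^2\ge e^{N\ell(d_0)-NJ(d_0)-o(N)}=e^{-o(N)}.
$$

Since $|k|^2\le Q$, the eigenvalue bound follows. ∎

*Proof of Proposition 1.* We use the classical saddle-point method [19], with Lemma 2 controlling the high frequencies. Call a quantity *negligible* if it is $O(e^{-cN})$ for some $c>0$. A negligible quantity times $e^{o(N)}$ is still negligible. Write $s=s_P$, $V(\xi)=v_A(\xi)/s$ and $\zeta=\eta/s$. Since $\alpha>\ell(\rho)>\alpha_0$, we have $s\ge\theta^{d_0N}$ for large $N$, so $\zeta$ is negligible.

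**Step 1: removing nearby patterns.** Let $\Omega'=\{\xi:\Delta(\xi,A)>\rho N\}$, and let $\pi'$ be the uniform measure of its complement. The quantity $P\pi'\le PQe^{-NJ(\rho)}$ is negligible, and hence so is $1-\mathbb P(\mathcal E_A)$. Given $\mathcal E_A$, the patterns are independent and uniform on $\Omega'$. Write $\mathbb E'$ for the expectation over $\Omega'$. On this set,

$$
|V|\le\varepsilon_N:=\sqrt Q\,\theta^{\rho N}/s,
$$

which is negligible by (2.3).

For $j=1,2$, the function $-J(t)+jt\ln\theta$ increases on $[0,d_0]$. Splitting according to whether $\Delta(x,\xi)>\rho N$ gives

$$
P\,\mathbb E\big[V_x^j;\ \Omega\setminus\Omega'\big]\le\big(P\pi'+(N+1)Pe^{-NJ(\rho)}\big)\,\varepsilon_N^j,
$$

which is negligible. Mixed second moments are bounded by the Cauchy–Schwarz inequality. The quantity $P(\mathbb EV_x)^2=((1+q)/2)^N$ is negligible too. Consequently, given $\mathcal E_A$, the centered vector

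$$
X=\sum_{\mu=1}^P\big(V(\xi^\mu)-\mathbb E'V\big)+\zeta\,(g_x)_{x\in A}
$$

differs from $Y_A$ by a negligible deterministic vector. Its covariance $\Sigma$ differs from $G_A$ by a matrix of negligible norm.

By Lemma 2, the matrices $G_A$, $\Sigma$ and their inverses have norm at most $e^{o(N)}$. It thus suffices to show that the density $f$ of $X$ equals $\phi_\Sigma$, up to a negligible relative error, for $\|y\|_\infty\le2N$. In this region

$$
\phi_\Sigma(y)\ge\exp(-e^{o(N)}). \tag{A.2}
$$

**Step 2: low frequencies.** Let $\Psi(z)=\mathbb E\,e^{z\cdot X}$ and $a=\Sigma^{-1}y$, so that $|a|\le e^{o(N)}$. Fourier inversion of the function $e^{a\cdot x}f(x)$ gives

$$
f(y)=(2\pi)^{-Q}\int_{\mathbb R^Q}e^{-(a+\mathrm ik)\cdot y}\,\Psi(a+\mathrm ik)\,dk. \tag{A.3}
$$

Put $R=\varepsilon_N^{-1/4}$. For complex $z$ with $|z|\le2R$, the variable $W=z\cdot(V-\mathbb E'V)$ satisfies $|W|\le4R\varepsilon_N$ on $\Omega'$. Therefore

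$$
\ln\mathbb E'e^W=\tfrac12\mathbb E'W^2+O\big(R\varepsilon_N\,\mathbb E'|W|^2\big).
$$

Since $P\,\mathbb E'|W|^2\le4R^2\,\mathrm{tr}\,\Sigma$, we obtain

$$
\Psi(z)=\exp\Big(\tfrac12z^{\mathsf T}\Sigma z+O\big(\varepsilon_N^{1/4}\,\mathrm{tr}\,\Sigma\big)\Big).
$$

For $|k|\le R$, the integrand in (A.3) thus equals the positive function

$$
\exp\big(-\tfrac12y^{\mathsf T}\Sigma^{-1}y-\tfrac12k^{\mathsf T}\Sigma k\big)
$$

up to a negligible relative error. The region $|k|>R$ carries at most a fraction $\mathrm{tr}(\Sigma^{-1})/R^2$ of the integral of this function. So the region $|k|\le R$ contributes $(1+O(e^{-cN}))\phi_\Sigma(y)$ to (A.3).

**Step 3: intermediate frequencies.** Let $\nu$ be the probability measure on $\Omega'$ proportional to $e^{a\cdot V}$, and let $\chi$ be the characteristic function of $V$ under $\nu$. Since $|a|\varepsilon_N\to0$, each point of $\Omega'$ has $\nu$-mass at least $2^{-N-1}$. Step 2 gives $e^{-a\cdot y}\Psi(a)\le2$, so the modulus of the integrand in (A.3) is at most

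$$
2\,|\chi(k)|^P\,e^{-\zeta^2|k|^2/2}. \tag{A.4}
$$

Fix $b'\in(b,C)$ and $0<\delta<\min\{C-b',(\alpha-\alpha_0)/2\}$. Put $R'=se^{b'N}$ and consider $R<|k|\le R'$. Let $t$ be the smallest number in $[d_0,\infty)$ for which

$$
\omega:=\|k\|_\infty\,\theta^{tN}/s\le e^{-\delta N}.
$$

Then $t\le(b'+\delta)/(2C)<1/2$.

Apply Lemma 2 to $k/\|k\|_\infty$ with the radii $t$ and $1/2$, obtaining sets $B$ and $B'$. Both lie in $\Omega'$, since $\rho<d_0$. On $B$ we have $|k\cdot V|=\omega e^{o(N)}$, while on $B'$ this quantity is exponentially smaller than $\omega$. For $\xi\in B$ and $\xi'\in B'$, the difference $k\cdot V(\xi)-k\cdot V(\xi')$ thus has modulus $\omega e^{o(N)}\le1$. Hence

$$
1-|\chi(k)|^2=\sum_{\xi,\xi'}\nu(\xi)\nu(\xi')\Big[1-\cos\big(k\cdot V(\xi)-k\cdot V(\xi')\big)\Big]\ge e^{-NJ(t)-o(N)}\,\omega^2 .
$$

If $t=d_0$, then (2.3) gives

$$
Pe^{-NJ(t)}\omega^2=\|k\|_\infty^2\ge R^2/Q.
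$$

If $t>d_0$, then $\omega=e^{-\delta N}$ and $J(t)\le\alpha_0$, so

$$
Pe^{-NJ(t)}\omega^2\ge e^{N(\alpha-\alpha_0-2\delta)-o(N)}.
$$

In both cases $P(1-|\chi(k)|^2)\ge2e^{cN}$, and hence $|\chi(k)|^P\le\exp(-e^{cN})$. The region has volume at most $(2R')^Q\le\exp(e^{o(N)})$. By (A.2), its contribution is negligible relative to $\phi_\Sigma(y)$.

**Step 4: high frequencies.** By (A.4), the region $|k|>R'$ contributes at most

$$
2\,e^{-\zeta^2R'^2/4}\,(4\pi/\zeta^2)^{Q/2}.
$$

Here $\zeta R'=e^{(b'-b)N}$ and $\ln(1/\zeta)=O(N)$. By (A.2), this contribution is also negligible relative to $\phi_\Sigma(y)$. ∎
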